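# Inexact Infinite Products of Non-Expansive Mappings up to the Boundary of Their Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study infinite products of non-expansive mappings from a closed set $K$ into the ambient space, computed with summable errors. Assume that any two exact orbits in $K$ approach each other. Zaslavski proved that two inexact orbits also approach each other if both stay uniformly away from the complement of $K$. We show that in a length space it suffices for one of them to do so. In a Banach space, we characterize the sets $K$ for which the condition can be dropped for all sequences of mappings. If the space is uniformly convex, these are exactly the uniformly convex sets. For convex domains in uniformly convex spaces, we find the optimal condition on a given pair of orbits. Finally, among Asplund spaces, we characterize those in which one interior orbit suffices for weak convergence.

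**Keywords:** inexact iteration; infinite product; length space; non-expansive mapping; uniformly convex set

**MSC:** 47H09; 47H10; 46B20; 54E35

## 1. Introduction

Summable errors do not destroy the convergence of iterations of non-expansive self-mappings. Butnariu, Reich and Zaslavski proved this for powers of one mapping [1] and for infinite products [2], and Alvarez and Peypouquet [3] treated general evolution systems. Related work concerns the necessity of summability [4], products which converge uniformly on bounded sets [5], rates of convergence [6] and boundedness of perturbed products of projections [7].

Mappings which take a closed set $K$ into a larger space present an additional difficulty. An exact orbit may leave $K$ and cease to be defined, while arbitrarily small errors keep a computed orbit inside $K$. Zaslavski [8] avoided this difficulty by assuming that balls of a fixed radius around both computed orbits lie in $K$. This is the result closest to ours, and we know of no earlier weakening of this interior condition under the same assumptions on the exact orbits.

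We determine how much of the condition is needed. The errors are summable throughout.

- Theorem 2 contains the main theorem of [8]. It shows that, in a length space, the condition is needed for only one of the two orbits.
- Theorem 3 characterizes the closed subsets of a Banach space for which no interior condition is needed. The answer is the same for norm and weak convergence. The unit ball is such a set if and only if the space is uniformly convex.
- Theorem 4 gives the optimal condition on a pair of orbits when $K$ is convex and the space is uniformly convex.
- Theorem 5 gives a property of the norm under which one interior orbit suffices for weak convergence. In Asplund spaces this property is also necessary.

## 2. Preliminaries

Let $(X,\rho)$ be a metric space, and let $B(\xi,r)$ denote the closed ball with center $\xi$ and radius $r$. We call $X$ a *length space* if the distance between any two points is the infimum of the lengths of the curves joining them. Banach spaces are real and carry the metric of their norm. We write $s_+=\max\{s,0\}$.

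Let $K\subset X$ be non-empty and closed, and let $\mathcal A$ be the set of all non-expansive (that is, 1-Lipschitz) mappings $K\to X$. Fix $T=\{T_t\}_{t\ge1}\subset\mathcal A$. A sequence $x=\{x_t\}_{t\ge n}\subset K$, where $n\ge0$ is arbitrary, is an *inexact orbit* of $T$ if
$$\sum_{t\ge n}\rho(x_{t+1},T_{t+1}x_t)<\infty .$$
It is an *exact orbit* if every term of this series is zero. Thus all orbits are infinite and lie in $K$. We consider the following properties of $T$, the second in Banach spaces only.

**(P)** $\rho(z_t,w_t)\to0$ for all exact orbits $z,w$.

**(P$_w$)** $z_t-w_t\to0$ weakly for all exact orbits $z,w$.

The assumptions of [8] are stated for a shift-invariant family of sequences of mappings. Taking the family of all shifts of $T$ shows that they amount to (P) and (P$_w$).

**Theorem 1** ([8], Theorems 2 and 3). *Let $X$ be complete and let $x,y$ be inexact orbits of $T$. Assume that, for some $\Delta>0$ and all $t$,*
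$$B(x_t,\Delta)\subset K,\qquad B(y_t,\Delta)\subset K. \tag{1}$$
*If $T$ has (P), then $\rho(x_t,y_t)\to0$. If $X$ is a Banach space and $T$ has (P$_w$), then $x_t-y_t\to0$ weakly.*

We need the following standard observation (compare [3], Proposition 6). Let $x,y$ be inexact orbits, and put
$$d_t=\rho(x_t,y_t),\qquad e_t=\rho(x_{t+1},T_{t+1}x_t)+\rho(y_{t+1},T_{t+1}y_t).$$
Then $d_{t+1}\le d_t+e_t$. Hence
$$\sum_t(d_{t+1}-d_t)_+<\infty, \tag{2}$$
and $d_t+\sum_{j\ge t}e_j$ is non-increasing. Therefore the finite limit
$$\rho_\infty(x,y)=\lim_{t\to\infty}\rho(x_t,y_t)$$
exists. It is a pseudometric on the set of inexact orbits.

The arguments of [1–3,8] restart an exact orbit at a late point of an inexact one. We also restart, but at a point *between* two inexact orbits. Two known ideas are related to this step. In uniformly convex spaces, non-expansive mappings are almost affine on segments whose length they almost preserve (Bruck [9]). Intermediate points are also used to pass from local to global attraction in weakly contracting systems (see [10]).

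## 3. A Convergence Result in a Metric Space

For $\xi,\zeta\in X$, $\lambda\in[0,1]$ and $\delta>0$, set
$$M(\xi,\zeta;\lambda,\delta)=B\big(\xi,\lambda\rho(\xi,\zeta)+\delta\big)\cap B\big(\zeta,(1-\lambda)\rho(\xi,\zeta)+\delta\big).$$
In a length space this set is never empty. In every metric space,
$$M(\xi,\zeta;0,\delta)=B(\xi,\delta),\qquad M(\xi,\zeta;1,\delta)=B(\zeta,\delta).$$

A number $\lambda\in[0,1]$ is *admissible* for inexact orbits $x,y$ if there are $\Delta>0$ and $n$ such that
$$\emptyset\ne M(x_t,y_t;\lambda,\delta)\subset K\quad\text{for all }t\ge n\text{ and }\delta\in(0,\Delta].$$
We also use the following property of $K$, a uniform version of metric convexity ($d$-convexity [11]).

**(U)** For every $D>0$ there is $\delta>0$ such that $M(\xi,\zeta;1/2,\delta)\subset K$ whenever $\xi,\zeta\in K$ and $|\rho(\xi,\zeta)-D|\le\delta$.

**Theorem 2.** *Let $T$ have (P), and let $x,y$ be inexact orbits of $T$. Then $\rho(x_t,y_t)\to0$ in each of the following cases.*

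*(i) Two distinct numbers are admissible for $x,y$.*

*(ii) $X$ is a length space and at least one number is admissible for $x,y$. In particular, it suffices that $X$ is a length space and*
$$B(x_t,\Delta)\subset K\quad\text{for some }\Delta>0\text{ and all large }t. \tag{3}$$

*(iii) $X$ is a length space and $K$ has (U).*

Condition (1) makes both $0$ and $1$ admissible, so case (i) contains the metric part of Theorem 1. Condition (3) imposes nothing on $y$ or on the shape of $K$. For example, let $X$ be a length space, let $T$ have (P), and suppose that the $T_t$ have a common fixed point in the interior of $K$. Then every inexact orbit converges to that point.

The length assumption cannot be omitted from (ii). Consider the compact space $X=\{0,1\}\cup\{1-2^{-t}:t\ge1\}\subset\mathbb R$, with $K=\{0,1\}$, $T_t(0)=0$ and $T_t(1)=1-2^{-t}$. Every exact orbit is identically zero, and $B(0,1/4)\subset K$. Yet the constant sequence $1$ is an inexact orbit.

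## 4. Proof of Theorem 2

The two lemmas of this section do not use (P).

**Lemma 1.** *Let $\lambda$ be admissible for inexact orbits $x,y$, and let $D=\rho_\infty(x,y)$. For every $\epsilon>0$ there is an exact orbit $z$ such that*
$$\rho_\infty(x,z)\le\lambda D+\epsilon,\qquad \rho_\infty(z,y)\le(1-\lambda)D+\epsilon .$$

**Proof.** Take $\Delta$ from the definition of admissibility, and put $\eta=\min\{\Delta,\epsilon\}/3$. Choose $n$ so large that the admissibility condition holds for $t\ge n$, that $\sum_{t\ge n}e_t\le\eta$, and that $|d_t-d_n|\le\eta$ for $t\ge n$. Pick
$$z_n\in M(x_n,y_n;\lambda,\eta)\subset K.$$

Suppose that $z_n,\dots,z_m\in K$ have been defined and satisfy $z_{t+1}=T_{t+1}z_t$ for $n\le t<m$. Put $z_{m+1}=T_{m+1}z_m$. For $n\le t\le m$, non-expansiveness gives
$$\rho(x_{t+1},z_{t+1})\le\rho(x_t,z_t)+e_t.$$
Summing these inequalities, we obtain
$$\rho(x_{m+1},z_{m+1})\le\lambda d_n+2\eta\le\lambda d_{m+1}+3\eta .$$
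In the same way, $\rho(z_{m+1},y_{m+1})\le(1-\lambda)d_{m+1}+3\eta$. Thus
$$z_{m+1}\in M(x_{m+1},y_{m+1};\lambda,3\eta)\subset K,$$
and the construction continues indefinitely. Letting $m\to\infty$ gives both estimates. ∎

**Lemma 2.** *Let $X$ be a length space and let $x,y$ be inexact orbits. The set of admissible numbers is open in $[0,1]$. If $K$ has (U) and $\rho_\infty(x,y)>0$, then this set contains $1/2$.*

**Proof.** Non-emptiness of the sets $M$ is automatic. Let $\lambda$ be admissible with constant $\Delta$, and put $R=1+\sup_td_t<\infty$. If $\mu\in[0,1]$ and $|\mu-\lambda|R\le\Delta/2$, then
$$M(x_t,y_t;\mu,\Delta/2)\subset M(x_t,y_t;\lambda,\Delta),$$
so $\mu$ is admissible. For the second assertion, apply (U) with $D=\lim_t d_t$. ∎

Now let $D=\rho_\infty(x,y)$. In case (i), let $\lambda<\mu$ be admissible and let $\epsilon>0$. Lemma 1 provides exact orbits $z,w$ with
$$\rho_\infty(x,z)\le\lambda D+\epsilon,\qquad\rho_\infty(w,y)\le(1-\mu)D+\epsilon.$$
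By (P), $\rho_\infty(z,w)=0$. Therefore
$$D\le\lambda D+(1-\mu)D+2\epsilon,$$
that is, $(\mu-\lambda)D\le2\epsilon$. Since $\epsilon$ is arbitrary, $D=0$.

Case (ii) reduces to case (i) by Lemma 2. In case (iii), if $D>0$, then $1/2$ is admissible by Lemma 2, and case (ii) gives a contradiction. Theorem 2 is proved.

## 5. Domains Which Require No Interior Condition

From now on, $X=E$ is a Banach space. Following Polyak [12], we call $K$ *uniformly convex* if it is convex and for every $\epsilon>0$ there is $r>0$ such that
$$B\big((\xi+\zeta)/2,r\big)\subset K\quad\text{whenever }\xi,\zeta\in K\text{ and }\|\xi-\zeta\|\ge\epsilon .$$

**Theorem 3.** *For a non-empty closed set $K\subset E$, the following are equivalent.*

*(i) $K$ has (U).*

*(ii) For every $T\subset\mathcal A$ which has an exact orbit, every inexact orbit $x$ and every $\epsilon>0$, there is an exact orbit $z$ with $\rho_\infty(x,z)<\epsilon$.*

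*(iii) For every $T\subset\mathcal A$ with (P), any two inexact orbits satisfy $\|x_t-y_t\|\to0$.*

*(iv) For every $T\subset\mathcal A$ with (P$_w$), any two inexact orbits satisfy $x_t-y_t\to0$ weakly.*

*These conditions imply that $K$ is uniformly convex. If $E$ is uniformly convex, they are equivalent to the uniform convexity of $K$.*

The unit ball is a uniformly convex set precisely when $E$ is uniformly convex. Hence **condition (1) can be deleted from Theorem 1 for the unit ball of $E$ if and only if $E$ is uniformly convex.** For example, it can be deleted for balls in Hilbert spaces and in $L^p$, $1<p<\infty$. It cannot be deleted for a square in the Euclidean plane.

For general norms, (U) is strictly stronger than uniform convexity of $K$. Let $K$ be the Euclidean unit disc in the plane with the maximum norm, and let $0<s<1$. The points $(\pm s,\sqrt{1-s^2})\in K$ have the metric midpoint $(0,s+\sqrt{1-s^2})\notin K$, so (U) fails.

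Assertion (ii) also extends the stability of convergence itself to non-self mappings.

**Corollary 1.** *Let $K\subset E$ have (U), and let $T$ have an exact orbit. If all exact orbits converge in norm (respectively, weakly), then so do all inexact orbits.*

## 6. Proof of Theorem 3

We begin with the lemma which gives the sufficiency of (U).

**Lemma 3.** *Let $K$ have (U), and let $x$ be an inexact orbit of $T$. Assume that $T$ has an exact orbit, or that $\rho_\infty(x,y)>0$ for some inexact orbit $y$. Then exact orbits exist, and*
$$\sigma:=\inf\{\rho_\infty(x,z):z\text{ is an exact orbit}\}=0 .$$

**Proof.** Under the second assumption, Lemmas 1 and 2 produce an exact orbit. Thus $\sigma<\infty$ in both cases.

Suppose that $\sigma>0$, and choose an exact orbit $w$ with $\sigma\le\rho_\infty(x,w)<3\sigma/2$. By Lemma 2, $1/2$ is admissible for $x,w$. Lemma 1 then gives an exact orbit $z$ with
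$$\rho_\infty(x,z)\le\tfrac12\rho_\infty(x,w)+\tfrac14\sigma<\sigma,$$
a contradiction. ∎

The next lemma turns curves outside $K$ into sequences of mappings.

**Lemma 4.** *For $t\ge0$, let $\gamma_t:[0,L_t]\to E$ be 1-Lipschitz with $p_t:=\gamma_t(0)\in K$, and let $q_t\in K$. Assume that*
$$\sum_{t\ge1}\Big(\|q_t-\gamma_t(L_t)\|+\big(L_t-\|q_{t-1}-p_{t-1}\|\big)_+\Big)<\infty, \tag{4}$$
*and that $\gamma_t((0,L_t])\cap K=\emptyset$ for infinitely many $t$. Define*
$$T_t(\xi)=\gamma_t\big(\min\{\|\xi-p_{t-1}\|,L_t\}\big),\qquad\xi\in K,\ t\ge1.$$
*Then $T\subset\mathcal A$, $p$ is an exact orbit, $q$ is an inexact orbit, and every exact orbit eventually coincides with $p$. In particular, $T$ has (P) and (P$_w$).*

**Proof.** Each $T_t$ is a composition of 1-Lipschitz maps, and $T_tp_{t-1}=p_t$. The error $\|q_t-T_tq_{t-1}\|$ is at most the $t$-th term of (4).

Let $z$ be an exact orbit. Choose $t$ such that $z_{t-1}$ is defined and $\gamma_t((0,L_t])$ misses $K$. Then
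$$z_t\in K\cap\gamma_t([0,L_t])=\{p_t\}.$$
The orbits $z$ and $p$ agree from that time on. ∎

The main step is to find such curves whenever (U) fails. They must be almost geodesic, and their length must not shrink to zero.

**Lemma 5.** *Assume that $K$ does not have (U). Then there are $a,b\in K$, with $L:=\|a-b\|>0$, which have the following property. For every $\eta>0$ there are a 1-Lipschitz curve $\gamma:[0,L]\to E$ and a point $q\in K$ such that*
$$\gamma(0)\in K,\quad\gamma((0,L])\cap K=\emptyset,\quad\|q-\gamma(L)\|\le\eta,\quad\|q-\gamma(0)\|\ge L-\eta. \tag{5}$$

**Proof.** Once $L$ is fixed, it suffices to treat $\eta<L$.

Suppose first that $K$ is not convex. Since $K$ is closed, there are distinct $a,b\in K$ such that the open segment between them misses $K$. Take $q=b$ and
$$\gamma(s)=a+\min\{s,L-\eta\}\,(b-a)/L.$$

Now let $K$ be convex. As (U) fails, there are $D>0$, points $\xi_k,\zeta_k\in K$ and points $\omega_k\notin K$ such that the vectors $u_k=\omega_k-\xi_k$ and $v_k=\zeta_k-\omega_k$ satisfy
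$$\|u_k\|\to D/2,\qquad\|v_k\|\to D/2,\qquad\|u_k+v_k\|\to D. \tag{6}$$
In particular, $D\le\operatorname{diam}K$.

Apply to the three points the homothety of ratio $1/2$ centered at the last point of $K$ on the segment from $\xi_k$ to $\omega_k$. The images of $\xi_k$ and $\zeta_k$ lie in $K$, the image of $\omega_k$ does not, and (6) holds with $D/2$ in place of $D$. We may therefore assume that
$$2D\le\operatorname{diam}K. \tag{7}$$

Put $\beta_k=\|u_k\|+\|v_k\|-\|u_k+v_k\|$, so that $\beta_k\to0$. For $h\in(0,1]$, let $\Gamma_{k,h}$ be the broken line with successive vertices
$$\xi_k,\qquad\omega_k+hu_k,\qquad\zeta_k+hu_k.$$
Its length is $\ell=(1+h)\|u_k\|+\|v_k\|$. The distance between its ends is
$$\|(1+h)u_k+v_k\|\ge(1+h)\|u_k+v_k\|-h\|v_k\|=\ell-(1+h)\beta_k\ge\ell-2\beta_k.$$
By the triangle inequality, the length of any subarc exceeds the distance between its ends by at most $2\beta_k$.

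Since $K$ is convex, $\xi_k\in K$ and $\omega_k\notin K$, the segment $[\omega_k,\omega_k+hu_k]$ misses $K$. Hence the last point $c_k$ of $K$ on the first edge precedes $\omega_k$. We distinguish two cases.

*Case A: for some $h\in(0,1]$, the second edge of $\Gamma_{k,h}$ meets $K$ for infinitely many $k$.* For these $k$, let $q$ be the first point of $K$ on the second edge, and take the subarc from $c_k$ to $q$. Its length is at least $h\|u_k\|$.

*Case B: there is no such $h$.* Choose $k_1<k_2<\cdots$ such that the second edge of $\Gamma_{k_j,1/j}$ misses $K$. Take the subarc from $c_{k_j}$ to the end of this broken line, and put $q=\zeta_{k_j}$. The subarc has length at least $\|v_{k_j}\|$, and it ends at distance $\|u_{k_j}\|/j$ from $q$.

In both cases we obtain curves $\Lambda_j:[0,\ell_j]\to E$, parametrized by arc length, and points $q_j\in K$, such that
$$\Lambda_j(0)\in K,\qquad\Lambda_j((0,\ell_j))\cap K=\emptyset,$$
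$$\|q_j-\Lambda_j(\ell_j)\|\to0,\qquad\ell_j-\|\Lambda_j(\ell_j)-\Lambda_j(0)\|\to0.$$
By (6), after passing to a subsequence, $\ell_j\to L\in(0,3D/2]$. By (7), $L<\operatorname{diam}K$. As $K$ is convex, it contains points $a,b$ with $\|a-b\|=L$.

Given $\eta<L$, take $j$ large and set
$$\gamma(s)=\Lambda_j(\min\{s,L-\eta/2\}),\qquad q=q_j.$$
Since $\ell_j>L-\eta/2$ for large $j$, the curve is well defined and the first two conditions in (5) hold. The other two hold for large $j$ because
$$\|q_j-\gamma(L)\|\le\|q_j-\Lambda_j(\ell_j)\|+\ell_j-L+\eta/2\to\eta/2$$
and $\|q_j-\Lambda_j(0)\|\to L$. ∎

The last lemma is a standard consequence of uniform convexity (compare [9]).

**Lemma 6.** *Let $E$ be uniformly convex, and let $\lambda\in(0,1)$ and $D,r>0$. There is $\delta>0$ such that*
$$M(\xi,\zeta;\lambda,\delta)\subset B\big((1-\lambda)\xi+\lambda\zeta,r\big)\quad\text{whenever }\big|\|\xi-\zeta\|-D\big|\le\delta.$$

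**Proof.** Let $\|\xi_k-\zeta_k\|\to D$ and $\omega_k\in M(\xi_k,\zeta_k;\lambda,1/k)$. Put
$$u_k=(\omega_k-\xi_k)/\lambda,\qquad v_k=(\zeta_k-\omega_k)/(1-\lambda).$$
The upper limits of $\|u_k\|$ and $\|v_k\|$ are at most $D$, while $\|\lambda u_k+(1-\lambda)v_k\|\to D$. Uniform convexity gives $u_k-v_k\to0$. Thus
$$\omega_k-(1-\lambda)\xi_k-\lambda\zeta_k=\lambda(1-\lambda)(u_k-v_k)\to0,$$
and the assertion follows by contradiction. ∎

**Sufficiency of (U).** Assume (i). Lemma 3 gives (ii), and Theorem 2(iii) gives (iii).

To prove (iv), let $T$ have (P$_w$) and let $x,y$ be inexact orbits. We may assume that $\rho_\infty(x,y)>0$. For $\epsilon>0$, Lemma 3 provides exact orbits $z,w$ with $\rho_\infty(x,z)<\epsilon$ and $\rho_\infty(y,w)<\epsilon$. For $f\in E^*$ we have $f(z_t-w_t)\to0$, so
$$\limsup_{t\to\infty}|f(x_t-y_t)|\le\|f\|\big(\rho_\infty(x,z)+\rho_\infty(y,w)\big)\le2\epsilon\|f\|. \tag{8}$$
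This proves (iv).

**Necessity of (U).** Assume that (i) fails, and take $a,b,L$ from Lemma 5. Put $L_t=L$ for all $t$. For odd $t$, let $\gamma_t$ and $q_t$ satisfy (5) with $\eta=2^{-t}$. For even $t$, put
$$\gamma_t(s)=a+s(b-a)/L,\qquad q_t=b.$$
The hypotheses of Lemma 4 hold. The resulting sequence $T$ has (P) and (P$_w$), and it has the exact orbit $p$.

The inexact orbit $q$ satisfies $q_t-p_t=b-a\neq0$ for all even $t$. Hence (iii) and (iv) fail. Moreover, $\rho_\infty(q,z)=\rho_\infty(q,p)=L$ for every exact orbit $z$, so (ii) fails as well.

**The relation to uniform convexity.** We always have
$$B\big((\xi+\zeta)/2,\delta\big)\subset M(\xi,\zeta;1/2,\delta).$$
Thus a closed set with (U) contains the midpoints of its pairs of points, and so is convex. If $\xi,\zeta\in K$ and $\|\xi-\zeta\|\ge\epsilon$, apply (U) with $D=\epsilon$ to the concentric subsegment of length $\epsilon$. This shows that $K$ is uniformly convex.

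Conversely, let $E$ and $K$ be uniformly convex, and let $D>0$. Take $r$ corresponding to $\epsilon=D/2$ in the definition of a uniformly convex set. Then take $\delta\le D/2$ from Lemma 6 with $\lambda=1/2$. This $\delta$ satisfies (U). Theorem 3 is proved.

**Proof of Corollary 1.** We argue as in [3], Proposition 9. Let $x$ be an inexact orbit. By Theorem 3(ii), there are exact orbits $z^k$ with $\rho_\infty(x,z^k)\to0$. Let $\zeta_k$ be their limits.

Weak lower semicontinuity of the norm gives $\|\zeta_k-\zeta_l\|\le\rho_\infty(z^k,z^l)$, so $\zeta_k$ converges in norm to some $\zeta$. For $f\in E^*$ with $\|f\|\le1$,
$$\limsup_{t\to\infty}|f(x_t-\zeta)|\le\rho_\infty(x,z^k)+\|\zeta_k-\zeta\|.$$
If the exact orbits converge in norm, the same bound holds for $\limsup_t\|x_t-\zeta\|$. Now let $k\to\infty$. ∎

## 7. An Optimal Condition for Convex Domains

If $K$ lacks (U), some condition on the orbits is unavoidable. For sequences $x,y$ in $K$, consider the following one.

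**(S)** There is $\Delta>0$ such that, for all large $t$, the segment $[x_t,y_t]$ contains a point $c_t$ with $B(c_t,\Delta)\subset K$.

The position of $c_t$ on the segment may vary with $t$, and both sequences may lie on the boundary of $K$.

**Theorem 4.** *Let $E$ be uniformly convex, let $K\subset E$ be closed and convex, and let $x=\{x_t\}_{t\ge0}$ and $y=\{y_t\}_{t\ge0}$ lie in $K$.*

*(i) Assume that (S) holds and that $x,y$ are inexact orbits of $T$. If $T$ has (P), then $\|x_t-y_t\|\to0$. If $T$ has (P$_w$), then $x_t-y_t\to0$ weakly.*

*(ii) Assume that (S) fails and that $d_t=\|x_t-y_t\|$ satisfies (2). Then there is $T\subset\mathcal A$ which has (P) and an exact orbit, and for which $x,y$ are inexact orbits.*

Recall that (2) holds for every pair of inexact orbits. Theorem 4 therefore settles each individual pair of sequences in $K$ which satisfies (2) and has $\lim_t d_t>0$. Such a pair consists of inexact orbits of some $T$ with (P) if and only if (S) fails.

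## 8. Proof of Theorem 4

(i) We may assume that $D=\rho_\infty(x,y)>0$. Fix $\lambda\in(0,1)$ and put $\kappa=\min\{\lambda,1-\lambda\}$. The point $(1-\lambda)x_t+\lambda y_t$ is a convex combination of $c_t$ and one of $x_t,y_t$, in which $c_t$ has weight at least $\kappa$. Since $K$ is convex,
$$B\big((1-\lambda)x_t+\lambda y_t,\kappa\Delta\big)\subset K$$
for all large $t$. By Lemma 6, every $\lambda\in(0,1)$ is admissible. Under (P), Theorem 2 now applies.

Under (P$_w$), let $\epsilon\in(0,1)$ and use Lemma 1 with $\lambda=\epsilon$ and with $\lambda=1-\epsilon$. We obtain exact orbits $z,w$ such that $\rho_\infty(x,z)$ and $\rho_\infty(y,w)$ are at most $\epsilon(D+1)$. The first inequality in (8) completes the proof of (i).

(ii) Put $m_t=(x_t+y_t)/2$. Since (S) fails, there are times $t_1<t_2<\cdots$ and vectors $g_{t_j}$ such that
$$\|g_{t_j}\|\le2^{-j},\qquad m_{t_j}+g_{t_j}/2\notin K.$$
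Put $g_t=0$ at all other times.

For $t=t_j$, the segment $[x_t,y_t]+g_t$ misses $K$. Indeed, suppose that $c\in[x_t,y_t]$ and $c+g_t\in K$. The point $2m_t-c$ also lies in $K$, and the midpoint of these two points is $m_t+g_t/2$, a contradiction.

For every $t$, let $p_t$ be the last point of $K$ on the segment from $x_t$ to $x_t+g_t$. Let $\gamma_t:[0,L_t]\to E$ parametrize by arc length the broken line with vertices $p_t$, $x_t+g_t$, $y_t+g_t$. Put $q_t=y_t$. Then $\gamma_t((0,L_t])$ misses $K$ for $t=t_j$, and
$$\|q_t-\gamma_t(L_t)\|=\|g_t\|,\qquad L_t\le d_t+\|g_t\|,\qquad\|q_t-p_t\|\ge d_t-\|g_t\|.$$
Together with (2), these relations give (4).

Lemma 4 yields a sequence $T$ with (P), the exact orbit $p$ and the inexact orbit $y$. Finally, $\|x_t-p_t\|\le\|g_t\|$, so
$$\|x_t-T_tx_{t-1}\|\le\|g_t\|+\|g_{t-1}\|.$$
Thus $x$ is an inexact orbit too. Theorem 4 is proved.

## 9. A Weak Convergence Result

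By Theorem 2, the one-sided condition (3) suffices for norm convergence under (P) in every Banach space. For weak convergence the answer depends on the norm. Consider the following property of $E$.

**(W)** For every $f\in E^*$ and $\epsilon>0$ there is $\delta\in(0,1)$ such that $\limsup_k|f(v_k)|\le\epsilon$ whenever $u_k,v_k$ are unit vectors, $u_k\to0$ weakly, and $\|u_k+v_k\|\ge2-\delta$ for all $k$.

Uniformly convex spaces have (W), because there $\|u_k-v_k\|$ is uniformly small when $\delta$ is small. Spaces with the Schur property, such as $\ell_1$, have (W) because they contain no weakly null sequence of unit vectors.

The space $\ell_2\oplus_\infty\mathbb R$ fails (W), although it is isomorphic to a Hilbert space. To see this, take $u_k=(b_k,0)$ and $v_k=(b_k,1)$, where $\{b_k\}$ is an orthonormal sequence.

Recall that $E$ is an *Asplund space* if every separable subspace of $E$ has a separable dual. All reflexive spaces are Asplund.

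**Theorem 5.** *(i) Let $E$ have (W), let $K\subset E$ be closed, and let $T$ have (P$_w$). If $x,y$ are inexact orbits and $x$ satisfies (3), then $x_t-y_t\to0$ weakly.*

*(ii) Let $E$ be an Asplund space without (W). Then the conclusion of (i) fails for some closed set $K$, some $T$ with (P$_w$), and some inexact orbits $x,y$ with $x$ satisfying (3).*

## 10. Proof of Theorem 5

(i) We may assume that $D=\rho_\infty(x,y)>0$. By (3), the number $0$ is admissible. By Lemma 2, so is some $\lambda\in(0,1)$.

Fix $f\in E^*$ and $\epsilon>0$, take $\delta$ from (W), and choose $\eta>0$ with
$$\frac{\lambda D-2\eta}{\lambda D+2\eta}>1-\delta. \tag{9}$$
Lemma 1, applied with $0$ and with $\lambda$, gives exact orbits $w,z$ such that
$$\rho_\infty(x,w)\le\eta,\qquad\rho_\infty(x,z)\le\lambda D+\eta,\qquad\rho_\infty(z,y)\le(1-\lambda)D+\eta.$$

For large $t$, put $v_t=(y_t-x_t)/\|y_t-x_t\|$, and choose $\varphi_t\in E^*$ with $\|\varphi_t\|=\varphi_t(v_t)=1$. From the identity
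$$z_t-w_t=(y_t-x_t)-(y_t-z_t)-(w_t-x_t)$$
and the triangle inequality, we obtain
$$\liminf_{t\to\infty}\varphi_t(z_t-w_t)\ge\lambda D-2\eta>0,\qquad\rho_\infty(z,w)\le\lambda D+2\eta. \tag{10}$$
In particular, $\|z_t-w_t\|$ is eventually bounded away from zero. By (P$_w$), the unit vectors $u_t=(z_t-w_t)/\|z_t-w_t\|$ tend weakly to zero. By (9) and (10), for all large $t$,
$$\|u_t+v_t\|\ge\varphi_t(u_t)+1\ge2-\delta.$$
Property (W) now gives $\limsup_t|f(y_t-x_t)|\le\epsilon D$. Since $f$ and $\epsilon$ are arbitrary, (i) follows.

(ii) Put $\delta_t=2^{-t-2}$ for $t\ge0$. Since (W) fails, there are $f\in E^*$, $\epsilon>0$ and unit vectors $u^t_k,v^t_k$ such that, for each $t$,
$$u^t_k\to0\text{ weakly as }k\to\infty,\qquad\|u^t_k+v^t_k\|\ge2-\delta_t,\qquad\limsup_{k\to\infty}|f(v^t_k)|>\epsilon.$$
The closed span $F$ of all the $u^t_k$ has a separable dual. Let $\{\psi_i\}$ be dense in $F^*$. For each $t$, choose $k$ such that $|\psi_i(u^t_k)|\le\delta_t$ for $i\le t$ and $|f(v^t_k)|>\epsilon$. Denote the selected vectors by $u_t$ and $v_t$. Then $u_t\to0$ weakly in $F$, and hence in $E$.

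Define
$$K=B(0,1)\cup\{\xi:\|\xi\|=2\},\qquad\gamma_t(s)=\min\{s,1\}u_t+(s-1)_+v_t\quad(0\le s\le2),$$
$$T_t(\xi)=\gamma_t\big(\min\{\|\xi\|,2-\delta_t\}\big),\qquad\xi\in K.$$
The set $K$ is closed and $T_t\in\mathcal A$. The mapping $T_t$ sends the sphere of radius $2$ to the single point $c_t=u_t+(1-\delta_t)v_t$, which satisfies
$$3/2\le2-2\delta_t\le\|c_t\|\le2-\delta_t.$$
Thus $c_t\notin K$, and every exact orbit lies in $B(0,1)$. On this ball, $T_t(\xi)=\|\xi\|u_t$. Hence every exact orbit tends weakly to zero, and $T$ has (P$_w$).

The orbit $x_t=0$ is exact and satisfies (3) with $\Delta=1$. The points $y_t=2c_t/\|c_t\|$ lie in $K$ and form an inexact orbit, because
$$\|y_t-T_ty_{t-1}\|=2-\|c_t\|\le2\delta_t.$$
Since $\|y_t-u_t-v_t\|\to0$ and $f(u_t)\to0$, we have $\liminf_t|f(y_t-x_t)|\ge\epsilon$. Theorem 5 is proved.

## 11. Conclusions

In length spaces, the interior condition in the main theorem of [8] is needed for only one orbit. In Banach spaces, it can be removed for all sequences of non-expansive mappings exactly when the domain has (U). For convex domains in uniformly convex spaces, its optimal replacement is (S). For weak convergence, one interior orbit suffices in spaces with (W), and among Asplund spaces only in those.

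Our counterexamples use mappings which vary with time, as the setting of [8] allows. We do not claim that (U) is necessary for powers of a single mapping or in general length spaces, nor that (W) is necessary outside the class of Asplund spaces.

## References

1. Butnariu, D.; Reich, S.; Zaslavski, A.J. Convergence to fixed points of inexact orbits of Bregman-monotone and of nonexpansive operators in Banach spaces. In *Fixed Point Theory and Its Applications*; Yokohama Publishers: Yokohama, Japan, 2006; pp. 11–32.
2. Butnariu, D.; Reich, S.; Zaslavski, A.J. Stable convergence theorems for infinite products and powers of nonexpansive mappings. *Numer. Funct. Anal. Optim.* **2008**, *29*, 304–323.
3. Alvarez, F.; Peypouquet, J. Asymptotic almost-equivalence of abstract evolution systems. arXiv:0904.2157, 2009.
4. Pustylnik, E.; Reich, S.; Zaslavski, A.J. Convergence to compact sets of inexact orbits of nonexpansive mappings in Banach and metric spaces. *Fixed Point Theory Appl.* **2008**, *2008*, 528614.
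5. Reich, S.; Zaslavski, A.J. Asymptotic behavior of inexact infinite products of nonexpansive mappings in metric spaces. *Z. Anal. Anwend.* **2014**, *33*, 101–117.
6. Bargetz, C.; Reich, S.; Zalas, R. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803, 2017.
7. Reem, D.; Censor, Y. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797, 2026.
8. Zaslavski, A.J. Two convergence results for inexact infinite products of non-expansive mappings. *Axioms* **2023**, *12*, 88.
9. Bruck, R.E. A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. *Israel J. Math.* **1979**, *32*, 107–116.
10. Jafarpour, S.; Cisneros-Velarde, P.; Bullo, F. Weak and semi-contraction for network systems and diffusively-coupled oscillators. arXiv:2005.09774, 2020.
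11. Boltyanski, V.; Martini, H.; Soltan, P.S. *Excursions into Combinatorial Geometry*; Springer: Berlin, Germany, 1997.
12. Polyak, B.T. Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. *Soviet Math. Dokl.* **1966**, *7*, 72–75.
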